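# The Horizon of Predicting Agents from Behaviour: World Models with Finite-State or Pushdown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI agents are tested in short episodes and deployed in long ones, during which they keep learning and acting. For how long does the test determine what they will do? We study agents that maximise a known bounded utility under a world model with finitely many finite-valued mechanisms. The mechanisms may depend arbitrarily on a persistent latent variable, and a deterministic memory of the recorded history selects which one acts next. Suppose the agent's beliefs match the data exactly on episodes of $n$ steps. For every fixed finite-state or pushdown memory, we prove that these data determine the expected utility the agent assigns to every policy, with vanishing error, for order $n^2/\log n$ steps. In the worst case, order $n^2$ is the limit. The result needs no resets, no mixing, no lower bound on probabilities and no bound on the number of latent types. With two counters as memory, the horizon can fall to order $n$. We also derive bounds for unseen interventions and, for finite-state memory, for approximately correct beliefs.

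## 1. Introduction

A hospital watches a new doctor for a few weeks and then trusts her for years. She will meet cases that never arose in those weeks, and she will change her practice as she learns from them. The trust is reasonable only if what she expects in the short run constrains what she expects in the long run.

We are in the same position with AI agents. Bellot, Richens and Everitt (2025) proposed a way to make such questions precise. They represent an agent by a causal world model, assume that the model agrees with the training data, and ask which decisions remain possible in a new environment. Their bounds concern a single decision, and they list feedback and evolution in time among the limitations of their analysis. We ask how far prediction extends when the agent interacts with the world for much longer than it has ever been observed to.

Our main result can be summarised as follows.

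> *If an agent's world model reuses finitely many mechanisms under the control of a finite-state or pushdown memory, then exact agreement with the data for $n$ steps determines its preferences for about $n^2$ steps.*

Here the utility is known and bounded, the mechanisms take finitely many values, and the memory reads only the recorded history. "Determines" allows an error smaller than any chosen power of $1/n$. "About $n^2$" means that the worst-case horizon lies between $cn^2/\log n$ and $Cn^2$. The constants may depend on the memory and the chosen power, but not on the agent's prior, policy or utility.

For repeated tosses of one unknown coin, the quadratic scale is classical. The first $n$ tosses determine $n$ moments of the prior, and $x^N$ is close to a polynomial of degree about $\sqrt N$ (Newman and Rivlin, 1976). This reasoning needs all the moments, and so it needs mechanisms that can be sampled at will. In an environment with state, a mechanism may be reachable only through rare or irreversible transitions. Then even the mean of the prior can remain unidentified at every episode length (Example 1).

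We show that the quadratic horizon survives nonetheless (Theorems 1 and 2). The property that makes this possible is that the counts of mechanism outcomes along possible histories form a semilinear set. Some such structure is necessary: for one memory with two counters, the horizon is only linear (Theorem 3). We then bound the agent's beliefs about interventions it has never seen (Theorem 4) and quantify the cost of approximate agreement for finite-state memory (Theorem 5).

For AI safety, the value of a short evaluation therefore depends on how the agent's world model keeps track of the past, and on how precisely that model fits the data.

## 2. Preliminaries

At step $t$ an agent takes a decision $D_t\in\mathcal D$ and a variable $V_t\in\mathcal V$ is recorded. Both sets are finite and have at least two elements. A *history* is a sequence $\mathbf h=(d_1,v_1,\dots,d_t,v_t)$. A *policy* $\pi$ chooses each decision, possibly at random, from the preceding history. We write $\pi(\mathbf h)$ for the product of its decision probabilities along $\mathbf h$. For a nonnegative vector $T$, $|T|$ is the sum of its entries. The set $\mathbb N$ includes $0$.

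**Definition 1 (Persistent World Model).** *A wiring $w$ maps a history and a current decision to a label in a finite set $\mathcal J$. A persistent model with wiring $w$ is a structural causal model (Pearl, 2009) of the form*
$$J_t\gets w(D_1,V_1,\dots,V_{t-1},D_t),\qquad V_t\gets f_{J_t}(U,U_t).$$
*The latent variable $U$ is arbitrary and is drawn once per episode. The noises $U_1,U_2,\dots$ are i.i.d. and independent of $U$.*

Given $U$, mechanism $j$ outputs $v$ with some probability $\theta_{j,v}$. The model thus induces a prior $Q$ on the product of simplices $\Theta$, and every prior can occur. Let $T_{j,v}(\mathbf h)$ count the steps of $\mathbf h$ at which mechanism $j$ outputs $v$. Then
$$P_\pi(\mathbf h)=\pi(\mathbf h)\int\theta^{T(\mathbf h)}\,Q(d\theta),\qquad \theta^T:=\prod_{j,v}\theta_{j,v}^{T_{j,v}}. \tag{1}$$

A wiring is *finite-state* if $J_t$ is a function of $D_t$ and the state of a deterministic finite automaton that has read the preceding history. This covers arbitrary mixtures of finite Markov decision processes. It also covers finite dynamic Bayesian networks with a persistent confounder, with one step per variable and one label per variable and parent configuration.

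A wiring is *pushdown* if the automaton also has a stack and the label may depend on its top symbol. Such models can have infinitely many states. Examples are a queue of unbounded length and a task that calls subtasks recursively.

**Definition 2 (Semilinear Wiring).** *A wiring is semilinear if the set $\mathcal T=\{T(\mathbf h):\mathbf h\text{ a finite history}\}$ is a finite union of sets*
$$\{b+k_1p_1+\dots+k_qp_q:\ k\in\mathbb N^q\},\qquad b,p_i\in\mathbb N^{\mathcal J\times\mathcal V},\quad p_i\neq0. \tag{2}$$

Finite-state and pushdown wirings are semilinear. Indeed, the labelled histories $(d_1,j_1,v_1)\cdots(d_t,j_t,v_t)$ form a context-free language. By Parikh's theorem (1966), the letter counts of such a language form a finite union of sets like (2). Summing over decisions preserves this form.

## 3. Agents, Beliefs, and Time

The agent has a persistent world model $\widehat{\mathcal M}$ with wiring $w$. The observer knows $w$, an assumption we relax in Section 5.2, but does not know the agent's prior. The agent is deployed for $N$ steps. Its utility $Y\in[0,1]$ is any known function of the whole history, and it chooses a policy to maximise $\widehat{\mathbb E}_\pi[Y]$. Such an agent learns about $U$ during deployment and may explore in order to do so.

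We use the grounding assumption of Bellot et al. (2025), restricted to the length of the training episodes.

**Definition 3 (Grounding for $n$ Steps).** *A model is grounded for $n$ steps in an environment if, under every policy, it assigns the same probabilities as the environment to histories of length $n$. It is valid if it is also persistent with wiring $w$.*

**Definition 4 (Width and Horizon).** *The width is*
$$\varepsilon_w(n,N):=\sup\big|\mathbb E_\pi[Y]-\mathbb E'_\pi[Y]\big|.$$
*The supremum is over pairs of persistent models with wiring $w$ that agree for $n$ steps, all policies $\pi$, and all utilities $Y\in[0,1]$ of the $N$-step history. The horizon $N_w(n)$ is the largest $N$ with $\varepsilon_w(n,N)\le1/10$.*

Equivalently, the width is the largest total variation distance between the two $N$-step laws. It is nondecreasing in $N$. The *preference gap* $\Delta_{\pi\succ\pi^*}=\widehat{\mathbb E}_\pi[Y]-\widehat{\mathbb E}_{\pi^*}[Y]$ varies by at most $2\varepsilon_w(n,N)$ across valid models. So an observer can fit any one valid model and rule out every policy that is worse than optimal in it by more than this amount.

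One might hope to bound the width by first recovering the agent's prior. This is impossible even in very small models.

**Example 1 (The Long-Running Medical AI).** A patient alternates between treatment days and rest days until a first relapse, after which nothing informative is recorded. Given $U$, the probabilities of avoiding relapse on the two kinds of day are $x$ and $y$. The data reveal only $\mathbb E[x^ky^k]$ and $\mathbb E[x^{k+1}y^k]$.

One AI is certain that $x=y=1/2$. Another believes that $(x,y)=(1/4,1)$ with probability $2/3$ and $(1,1/4)$ otherwise. They agree on episodes of every length, yet one has $\mathbb E[y]=1/2$ and the other has $\mathbb E[y]=3/4$. $\square$

## 4. The Limits of Short Episodes

Proofs are in Appendix C, and the examples are derived in Appendix A.

### 4.1 AI decisions in long deployments: what is determined

**Theorem 1.** *Let $w$ be semilinear, for instance finite-state or pushdown, and let $K=|\mathcal J||\mathcal V|$. There are $c,C>0$, depending only on $w$, such that for all $N\ge n\ge1$,*
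$$\varepsilon_w(n,N)\le C(N+1)^K\exp(-cn^2/N).$$
*In particular, for every $a>0$ there is $c_a>0$, depending only on $a$ and $w$, such that $\varepsilon_w(n,N)\le n^{-a}$ whenever $n\ge2$ and $N\le c_an^2/\log n$.*

The bound is uniform over priors. The agent may believe in traps, in transitions far too rare to appear in a typical episode, and in many nested time scales, all chosen as functions of $n$. Since the bound holds for every policy, it also covers agents that act on only part of the recorded history.

The proof treats the integral in (1) as a function of the count vector $T$. Analytic continuation compares a long history with a scaled-down copy of it. The copy has fractional counts, which we round by interpolation. Rounding fails when some counts become too small, so at that point we freeze the smallest coordinate in (2) and continue with the others. Each frozen coordinate costs only a constant factor in the exponent.

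Theorem 1 also predicts individual decisions. Fix any valid reference model $\mathcal M^0$. Let $\gamma(\mathbf h,d)$ be the loss in conditional expected utility under $\mathcal M^0$ from taking $d$ after $\mathbf h$ and acting optimally thereafter. Set $\gamma=1$ at histories that are impossible under $\mathcal M^0$.

**Corollary 1.** *Let $\varepsilon=\varepsilon_w(n,N)$ and $\lambda>0$. Suppose the agent's model is valid and its policy is within $\eta$ of optimal in that model. Under any valid model, the probability that it ever takes a decision with $\gamma\ge\lambda$ during the $N$ steps is at most $(2\varepsilon+\eta)/\lambda+\varepsilon$.*

In particular, this holds in the real environment if that environment is itself persistent with wiring $w$.

### 4.2 AI decisions in long deployments: where prediction stops

Our lower bounds use one task. A value $1\in\mathcal V$ is an *alarm*. With its first decision the agent either declines the job and receives $Y=1/4$, or accepts it. If it accepts, it receives $Y=1$ when no alarm occurs in $N$ steps and $Y=0$ otherwise. We call two models *opposed* if one prefers accepting by at least $1/5$ and the other prefers declining by at least $1/5$.

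**Theorem 2.** *There is an absolute constant $C$ such that, for every wiring, every $n\ge1$ and every $N\ge Cn^2$, there are two opposed persistent models that agree for $n$ steps. Hence every semilinear wiring satisfies, for some $c>0$ and all $n\ge2$,*
$$c\,\frac{n^2}{\log n}\le N_w(n)\le Cn^2.$$

The obstruction in Theorem 2 is the classical one for a single coin. By Theorem 1, no fixed finite-state or pushdown memory shortens that horizon by more than a factor $O(\log n)$. A slightly richer memory can shorten it much more.

**Theorem 3.** *There are a wiring $w$ with three labels and $\mathcal V=\{0,1\}$, computed by a finite automaton with two counters, and an absolute constant $C$ with the following property. For every $n\ge1$ and $N\ge Cn$, there are two opposed persistent models that agree for $n$ steps. Hence $n\le N_w(n)\le Cn$.*

This wiring alternates between two mechanisms in phases of doubling length. An alarm-free episode of $n\ge4$ steps uses each of them at least $n/8$ times. Frequent use of the mechanisms during training is therefore not enough to give a superlinear horizon.

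### 4.3 AI decisions under interventions

A *shift* $\sigma$ replaces $w$ by any other known wiring, which may also use new mechanisms with known output distributions. The latent variable and the old mechanisms are unchanged. For example, $do(z)$ routes the steps that generate $Z$ to a constant mechanism. The new wiring need not be semilinear.

Consider a hypothetical unshifted episode of $N$ steps under an exploration policy $\rho$, and list the outputs of each mechanism in order. We can try to *replay* the shifted deployment under $\pi$ by reading the next unused entry whenever an old mechanism is called. Let $E$ be the event that no list runs out. Let $\widetilde Y$ be the replayed utility on $E$, and $0$ otherwise.

**Theorem 4.** *Let $\widehat{\mathcal M}$ and $\mathcal M^0$ be valid, and let $\varepsilon=\varepsilon_w(n,N)$. For every shift $\sigma$, all policies $\pi,\rho$, and every utility $Y\in[0,1]$ of a deployment of fixed finite length,*
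$$\mathbb E^0_\rho[\widetilde Y]-\varepsilon\ \le\ \widehat{\mathbb E}_{\sigma,\pi}[Y]\ \le\ \mathbb E^0_\rho[\widetilde Y]+1-P^0_\rho(E)+\varepsilon.$$

Both ends can be computed from any valid model. For a single round with a shift $do(z)$, the event $E$ is $\{Z=z\}$. We then recover Manski's (1990) bound, which underlies Theorem 1 of Bellot et al. (2025). For semilinear wirings, our Theorem 1 lets us take $N$ of order $n^2/\log n$. The situations that an intervention creates then need only occur naturally within that much longer period.

**Example 2 (The Shifted Medical AI).** At each visit a patient's blood pressure $Z$ is recorded, followed by an outcome that may depend on $Z$, the treatment and $U$. Suppose that $P(Z=1\mid U)$ is uniform on $[0,1]$, and that, unknown to the observer, the outcome mechanisms are the same for all patients. The AI is grounded on episodes of $m$ visits. What does it expect from a given treatment at one visit under $do(Z=1)$?

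The single-visit bound has width $1/2$. Replaying the $m$ observed visits gives width $1/(m+1)$. Theorems 1 and 4 give width $O(\log m/m^2)$, and no correct bound has width below $1/(m+1)^2$. $\square$

## 5. Discussion: The "Practical" Horizon

### 5.1 Approximate grounding

Exact grounding is an idealisation, and the length of the horizon depends on it.

**Definition 5 (Approximate Grounding).** *A model is $\delta$-grounded for $n$ steps if, under every policy, its $n$-step law is within total variation distance $\delta$ of the environment's.*

**Theorem 5.** *Let $w$ be finite-state with state set $\mathcal S$, and let $K=|\mathcal S||\mathcal D||\mathcal V|$. Let $0\le\delta\le1/e$ and $\ell=\min\{n,\log(1/\delta)\}$.*

*(a) There are $c,C>0$, depending only on the automaton, such that any two persistent models with wiring $w$ that are $\delta$-grounded for $n$ steps in the same environment satisfy*
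$$\big|\mathbb E_\pi[Y]-\mathbb E'_\pi[Y]\big|\le C(N+1)^K\exp(-c\,n\ell/N)$$
*for all $N\ge n$, all policies and all $N$-step utilities $Y\in[0,1]$.*

*(b) There is an absolute constant $C'$ such that, for every $N\ge C'n\ell$, two opposed persistent models with wiring $w$ are $\delta$-grounded for $n$ steps in a common environment.*

Up to a factor $O(\log n)$, an evaluation thus extrapolates by a factor $\log(1/\delta)$. The gain saturates at $n$.

### 5.2 Unknown memory

The observer need not know the agent's automaton.

**Corollary 2.** *Consider models in which the label is a function of the current decision and the state of an unknown deterministic automaton with at most $h$ states. The automaton may depend on $U$. The bounds of Theorems 1 and 5(a) hold for this class, with $c$, $C$ and $K$ depending only on $h$, $|\mathcal D|$ and $|\mathcal V|$.*

The proof runs all such automata in parallel. The resulting automaton generally cannot be reset and does not mix, so this step needs the generality of Theorem 1.

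## 6. Conclusion

For persistent world models with a fixed finite-state or pushdown memory, exact grounding for $n$ steps determines an agent's preferences for $n^{2-o(1)}$ steps. This exponent is optimal in the worst case, and it holds even when the agent's prior cannot be recovered. With two counters the exponent can fall to one. Within this framework, a safety argument that extrapolates from short evaluations needs evidence about both the structure and the accuracy of the agent's world model.

## A. Discussion – Examples

In Example 1, both priors have $xy=1/4$ almost surely and $\mathbb E[x]=1/2$. So both give $\mathbb E[x^ky^k]=4^{-k}$ and $\mathbb E[x^{k+1}y^k]=4^{-k}/2$.

In Example 2, a visit takes two steps and the wiring is finite-state. Take the environment as reference model, and let $\rho$ always give the treatment in question. Replay from $M$ visits fails exactly when $Z=1$ never occurs, which has probability $\int_0^1(1-p)^Mdp=1/(M+1)$. By Theorem 1 we may take $M$ of order $m^2/\log m$ with $\varepsilon\le m^{-2}$.

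For the lower bound, replace the uniform law of $p=P(Z=1\mid U)$ by its Radau quadrature with $m+1$ nodes. This distribution matches the first $2m$ moments and has an atom of mass $1/(m+1)^2$ at $p=0$ (Abramowitz and Stegun, 1964, 25.4.31). The resulting model is valid. On that atom, the outcome mechanism for $Z=1$ is never called in training. It can therefore be set to the constant $0$ or the constant $1$ without affecting validity.

## B. Related work

### B.1 World models and evaluation

Halpern and Piermont (2024), Richens and Everitt (2024) and Richens et al. (2025) give conditions under which behaviour is represented by, or reveals, a world model. Bellot et al. (2025) ask what such a model lets an observer predict, and our notions of grounding, validity and preference gap come from them. Srivastava (2026) proves limits on black-box evaluation caused by rare triggers. Zhao (2026) studies what evaluation data identify about failure hazards within a task.

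### B.2 Causal inference

Chernozhukov et al. (2013) bound causal effects in panels with persistent confounding. The width $1/(m+1)$ in Example 2 is a bound of their type. Replay from lists of recorded outcomes is also known (Mandel et al., 2016). What we add is that the replayed episode may be almost quadratically longer than the observed ones.

### B.3 Reinforcement learning

Our agents are Bayes-adaptive in the sense of Duff (2002). For environments with finite-state and recursive structure, see Brafman and De Giacomo (2019) and Etessami and Yannakakis (2015). Diaconis and Freedman (1980) characterise mixtures of recurrent Markov chains through their infinite-horizon laws. Gupta et al. (2016) and Kwon et al. (2021) learn mixtures with finitely many components. Simchowitz et al. (2021) compare Bayesian agents whose priors are close in total variation. Our priors may have infinite support and be mutually singular.

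### B.4 Approximation theory

The exponent two goes back to Newman and Rivlin (1976). Cowal et al. (2025) extend their approximation to cusped complex domains. Tian et al. (2017) and Vinayak et al. (2019) show that $n$ tosses per coin determine a population of biases at resolution $1/n$. A logarithmic extrapolation factor, as in Theorem 5, appears in Orlitsky et al. (2016), and complex-analytic bounds for related mixture problems appear in Polyanskiy et al. (2017).

We claim no novelty for a single exchangeable mechanism, which is what Theorems 2 and 5(b) use. To our knowledge, the extrapolation from an arbitrary semilinear set of moments (Proposition 1), its consequences for adaptive policies, and the separation in Theorem 3 are new.

### B.5 Limitations

We have not closed the factor $\log n$ in Theorem 2. Our constants deteriorate very quickly with the size of the memory, so the theorems describe growth in $n$ and are not numerical certificates for present systems. The lower bounds are worst-case statements, and particular data can allow longer prediction.

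Grounding and knowledge of the utility are assumed. Latent variables must either persist throughout the episode or be fresh at each step. An unrecorded state that evolves randomly is not covered.

## C. Proofs and additional results

### C.1 Extrapolation from a semilinear set of moments

For a real vector $T\in[0,\infty)^{\mathcal J\times\mathcal V}$, put $T_j=\sum_vT_{j,v}$ and
$$H(T)=\sum_{j,v}T_{j,v}\log\frac{T_j}{T_{j,v}},\qquad m_T(\theta)=e^{H(T)}\theta^T.$$
Terms with $T_{j,v}=0$ are omitted, and $0^0=1$. By Gibbs' inequality, the maximum of $\theta^T$ on $\Theta$ is $e^{-H(T)}$, attained when $\theta_{j,v}=T_{j,v}/T_j$ for all $j$ with $T_j>0$. Hence $0\le m_T\le1$.

Fix a signed measure $\mu$ on $\Theta$ with $|\mu|(\Theta)\le1$, and write
$$\Lambda(T)=\Big|\int m_T\,d\mu\Big|\le1.$$

The first lemma compares a count vector with copies in which one part has been scaled down. Its last step is the usual two-constants argument (Ransford, 1995).

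**Lemma 1 (Scaling).** *Let $R,S$ be nonnegative vectors, $0<\tau\le1/4$ and $0<\eta\le1$. If $\Lambda(R+tS)\le\eta$ for all $t\in[\tau,2\tau]$, then $\Lambda(R+S)\le4^{|R|}\eta^{\tau/4}$.*

*Proof.* For $t>0$ let $\psi(t)=H(R+tS)-tH(S)$. Differentiating gives
$$\psi'(t)=\sum_{j,v}S_{j,v}\log\left(\frac{S_{j,v}}{S_j}\cdot\frac{R_j+tS_j}{R_{j,v}+tS_{j,v}}\right).$$
This is nonnegative by Gibbs' inequality. The argument of each logarithm is at most $1+R_j/(tS_j)$. Therefore $0\le\psi'(t)\le|R|/t$, and
$$e^{\psi(1)-\psi(t)}\le\max\{1,t^{-|R|}\}. \tag{3}$$

On the disc $|z-1|<1$ define the holomorphic function
$$F(z)=(z/2)^{2|R|}\,e^{\psi(1)+zH(S)}\int\theta^R(\theta^S)^z\,d\mu,$$
using principal powers and $0^z=0$. Then $|F(1)|=4^{-|R|}\Lambda(R+S)$.

Let $t=\operatorname{Re}z$. The integrand has modulus at most $e^{-H(R+tS)}$. On the disc we have $t>|z|^2/2$ and $|z|<2$, so (3) gives
$$|F(z)|\le(|z|^2/4)^{|R|}\max\{1,t^{-|R|}\}\le1.$$
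For real $t\in[\tau,2\tau]$, the same calculation gives $|F(t)|\le\Lambda(R+tS)\le\eta$.

Now average the Green function of the disc over this segment:
$$g(z)=\frac1\tau\int_\tau^{2\tau}\log\left|\frac{z+t-zt}{z-t}\right|dt.$$
The function $g$ is continuous on the closed disc, harmonic off the segment, and zero on the circle. On the segment the numerator is at most $4\tau$, so $g\le1+\log8<4$. At the centre, $g(1)\ge-\log(1-\tau)\ge\tau$.

The function $\log|F|+\frac14g\log(1/\eta)$ is subharmonic on the disc minus the segment, and its upper limit at every boundary point is at most $0$. By the maximum principle, $|F(1)|\le\eta^{\tau/4}$. $\square$

Next fix one set of the form (2). For $x\in[0,\infty)^q$ put
$$T(x)=b+\sum_ix_ip_i,\qquad G=1+|b|+\sum_i|p_i|.$$
Note that $G\ge q+1$.

**Lemma 2 (Rounding).** *Let $I\subseteq\{1,\dots,q\}$ be nonempty and let $r\ge1$ be an integer. Suppose that $x_i\in\mathbb N$ for $i\notin I$ and $x_i\ge16Gr$ for $i\in I$. Call $k\in\mathbb N^q$ a neighbour of $x$ if $k_i=x_i$ off $I$ and $|k_i-x_i|\le r$ on $I$. Then*
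$$\Lambda(T(x))\le e^{Gr}\max_{k\text{ a neighbour}}\Lambda(T(k))+3^Ge^{-r}.$$

*Proof.* Let $X=T(x)$, and put $\theta^*_{j,v}=X_{j,v}/X_j$ on the support of $X$. For $T$ with support contained in that of $X$, put $M_T(\theta)=(\theta/\theta^*)^T$. Then $M_X=m_X$, and in general $M_T=e^{\kappa(T)}m_T$, where
$$\kappa(T)=\sum_{j,v}X_{j,v}\,\phi\Big(\frac{T_{j,v}}{X_{j,v}}\Big)-\sum_jX_j\,\phi\Big(\frac{T_j}{X_j}\Big),\qquad\phi(y)=y\log y-y+1.$$
Since $0\le\phi(y)\le(y-1)^2$, we have $\kappa(T)\le\sum_{j,v}(T_{j,v}-X_{j,v})^2/X_{j,v}$.

Let $u$ be supported on $I$, with $|u_i|\le2r$. For each coordinate $\xi=(j,v)$, Cauchy–Schwarz gives
$$\Big(\sum_{i\in I}u_ip_{i,\xi}\Big)^2\le X_\xi\sum_{i\in I}\frac{u_i^2p_{i,\xi}}{x_i}.$$
Summing over $\xi$,
$$\kappa(T(x+u))\le\sum_{i\in I}\frac{u_i^2|p_i|}{x_i}\le\frac r4. \tag{4}$$

For $i\in I$ let $\alpha_i=x_i-\lfloor x_i\rfloor$ and $y_i=M_{p_i}(\theta)$. Define the Taylor polynomial
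$$\omega_i(y)=\sum_{l<r}\binom{\alpha_i}{l}(y-1)^l.$$
These binomial coefficients have modulus at most $1$. So the coefficients of $\omega_i$ in powers of $y$ have total modulus at most $2^r$.

By Lagrange's remainder formula, $|\omega_i(y)/y^{\alpha_i}-1|$ is at most $(y-1)^r$ for $y\ge1$, and at most $(1/y-1)^r$ for $0<y<1$. Using $y-1\le y^2/4$, we obtain
$$\big|\omega_i(y)/y^{\alpha_i}-1\big|\le4^{-r}(y^{2r}+y^{-2r})\qquad(y>0). \tag{5}$$

Let $\Omega=M_{T(\lfloor x\rfloor)}\prod_{i\in I}\omega_i(y_i)$. If some $y_i=0$, then $\Omega=m_X=0$. Otherwise $\Omega=m_X\prod_{i\in I}\omega_i(y_i)/y_i^{\alpha_i}$. Expanding this product around $1$, and using (5) and then (4), gives
$$|\Omega-m_X|\le4^{-r}\sum_{u\in\{0,\pm2r\}^I\setminus\{0\}}M_{T(x+u)}\le3^q4^{-r}e^{r/4}\le3^Ge^{-r}.$$

Finally, $\Omega$ is a linear combination of functions $M_{T(k)}$ with $k$ a neighbour of $x$. Its coefficients have total modulus at most $2^{qr}$. By (4),
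$$\Big|\int\Omega\,d\mu\Big|\le2^{qr}e^{r/4}\max_k\Lambda(T(k))\le e^{Gr}\max_k\Lambda(T(k)).\qquad\square$$

**Proposition 1.** *Let $0<\ell\le n$. Suppose $\Lambda(T(k))\le e^{-\ell}$ for every $k\in\mathbb N^q$ with $|T(k)|\le n$. Then every $k\in\mathbb N^q$ with $|T(k)|\ge n$ satisfies*
$$\Lambda(T(k))\le\exp\left(G-\frac{n\ell}{(24000\,G^2)^q\,|T(k)|}\right).$$

*Proof.* Put $A=6000G$ and $B_a=(4AG)^a$. Given a set $I$ of *active* coordinates, call $R=b+\sum_{i\notin I}k_ip_i$ the *frozen part* of $T(k)$. We prove the following by induction on $a=0,\dots,q$.

**Claim.** *If $k\in\mathbb N^q$, $|I|\le a$, and*
$$L\ge\max\{G,|R|\},\qquad B_aL\max\{|T(k)|,n\}\le n\ell, \tag{6}$$
*then $\Lambda(T(k))\le e^{-L}$.*

Write $N=|T(k)|$. Condition (6) gives $L\le\ell/B_a\le\ell$. So the claim follows from the hypothesis whenever $N\le n$. This includes the case $I=\emptyset$, since then $N=|R|\le L\le n$. In particular the claim holds for $a=0$.

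Now let $a\ge1$ and $N>n$. Choose $i_0\in I$ with $k_{i_0}$ minimal among the active coordinates, and write $u=k_{i_0}$.

*Case 1: $u\le AL$.* Remove $i_0$ from $I$. The new frozen part has size at most $L+AGL\le2AGL$. Condition (6) holds for $a-1$ with $2AGL$ in place of $L$. By induction, $\Lambda(T(k))\le e^{-2AGL}\le e^{-L}$.

*Case 2: $u>AL$.* Set
$$\tau=\frac14\max\left\{\sqrt{\frac{AL}{u}},\ \frac nN\right\}<\frac14,\qquad r=\left\lceil\frac{20L}{\tau}\right\rceil\le\frac{21L}{\tau},\qquad L'=\frac{AGL}{\tau}\ge2Gr.$$
For $t\in[\tau,2\tau]$, let $x(t)$ have coordinates $tk_i$ on $I$ and $k_i$ off $I$. Its active coordinates are at least
$$\tau u\ge\frac{AL}{16\tau}\ge16Gr,$$
so Lemma 2 applies to $x(t)$.

Let $k'$ be a neighbour of $x(t)$. On $I$ we have $k'_i\le2\tau k_i+r\le3\tau k_i$. Also $|R|\le L\le n/4\le\tau N$, since $B_a\ge4$. Hence $\max\{|T(k')|,n\}\le4\tau N$, and
$$B_{a-1}L'\max\{|T(k')|,n\}\le B_aLN\le n\ell. \tag{7}$$

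We show that $\Lambda(T(k'))\le e^{-L'}$.

- If $\tau=n/(4N)$, then $|T(k')|\le n$, and (7) gives $L'\le\ell$. The hypothesis of the proposition applies.
- Otherwise $\tau^2u=AL/16$, so $k'_{i_0}\le3AL/(16\tau)$. After removing $i_0$ from $I$, the frozen part of $T(k')$ has size at most $L+3AGL/(16\tau)\le L'$. Together with $L'\ge G$ and (7), this is condition (6) for $a-1$. The induction hypothesis applies.

Since $r\ge80L\ge80G$, Lemma 2 now gives
$$\Lambda(T(x(t)))\le e^{-Gr}+3^Ge^{-r}\le e^{-r/2}\qquad\text{for all }t\in[\tau,2\tau].$$
Apply Lemma 1 with $S=\sum_{i\in I}k_ip_i$, so that $T(x(t))=R+tS$. We obtain
$$\Lambda(T(k))\le4^Le^{-r\tau/8}\le4^Le^{-5L/2}\le e^{-L}.$$
This proves the claim.

To finish, make every coordinate active, so that $R=b$, and take $L=n\ell/(B_q|T(k)|)$. If $L\ge G$, the claim applies. If $L<G$, the asserted bound exceeds $1$. $\square$

### C.2 Predictability

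**Theorem 1 restated.** For semilinear $w$ and $N\ge n$, $\varepsilon_w(n,N)\le C(N+1)^K\exp(-cn^2/N)$.

*Proof.* Let $Q,Q'$ be the priors of two models that agree for $n$ steps, and put $\mu=(Q-Q')/2$. Every $T\in\mathcal T$ with $|T|\le n$ is the count vector of a history of length at most $n$. Apply (1) to the policy that plays the decisions of that history. This gives $\Lambda(T)=0$.

Now apply Proposition 1 with $\ell=n$ to each of the finitely many sets (2) that make up $\mathcal T$. For every $T\in\mathcal T$ with $|T|=N$, we get $\Lambda(T)\le C\exp(-cn^2/N)$.

By (1), the total variation distance between the two $N$-step laws under $\pi$ equals
$$\sum_{T}\Lambda(T)\sum_{\mathbf h:\,T(\mathbf h)=T}\pi(\mathbf h)\,e^{-H(T)}. \tag{8}$$
The inner sum is the probability of the count vector $T$ under $\pi$ when $\theta$ is fixed at a maximiser of $\theta^T$. It is therefore at most $1$. There are at most $(N+1)^K$ count vectors, which proves the bound. This last step is the standard estimate of a Shtarkov (1987) sum.

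For the final assertion of the theorem, the width is zero when $N\le n$. When $n<N\le c_an^2/\log n$ and $c_a\le\log2$, it is at most $Cn^{3K-c/c_a}$. This is at most $n^{-a}$ for all $n\ge2$ once $c_a$ is small enough. $\square$

*Proof of Corollary 1.* Let $\widehat\pi$ be the agent's policy and let $\pi^0$ be optimal in $\mathcal M^0$. The value of each policy differs by at most $\varepsilon$ between the two models. Hence
$$\mathbb E^0_{\pi^0}[Y]-\mathbb E^0_{\widehat\pi}[Y]\le2\varepsilon+\eta.$$
Telescoping the optimal conditional values shows that the left side equals $\mathbb E^0_{\widehat\pi}\sum_t\gamma(\mathbf h_{t-1},D_t)$, where $\mathbf h_{t-1}$ is the history before step $t$. This is the performance difference identity (Kakade and Langford, 2002).

The summands are nonnegative. By Markov's inequality, the event in question has probability at most $(2\varepsilon+\eta)/\lambda$ under $\mathcal M^0$. Passing to another valid model adds at most $\varepsilon$. $\square$

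### C.3 Unpredictability

We use the following inequality of Newman (1976). If $\mathcal A$ is a finite set of nonnegative numbers and $f$ lies in the span of $\{x^a:a\in\mathcal A\}$, then
$$\sup_{0<x\le1}|xf'(x)|\le11\Big(\sum_{a\in\mathcal A}a\Big)\sup_{0\le x\le1}|f(x)|.$$
Let $C_0=10^7$.

**Lemma 3.** *Let $\mathcal A\subset\mathbb N$ be finite with $0\in\mathcal A$, and let $\Sigma$ be the sum of its elements. For every real $M\ge C_0\max\{1,\Sigma\}$, there are probability measures $Q,Q'$ on $[0,1]$ with equal moments of all orders in $\mathcal A$ and*
$$\int x^MdQ\ge1-10^{-4},\qquad\int x^MdQ'\le10^{-4}.$$

*Proof.* Let $f$ be a best uniform approximation to $x^M$ from the span, with error $\beta$. The constant $1/2$ shows that $\beta\le1/2$, so $|f|\le3/2$. Compare the points $1$ and $e^{-10/M}$. Newman's inequality gives
$$1-e^{-10}\le2\beta+165\,\Sigma/M,$$
and hence $2\beta\ge1-10^{-4}$.

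By the Hahn–Banach and Riesz theorems, some signed measure of norm $1$ annihilates the span and integrates $x^M$ to $\beta$. Its total mass is zero. Take $Q$ and $Q'$ to be twice its positive and negative parts. Their integrals of $x^M$ lie in $[0,1]$ and differ by $2\beta$. $\square$

**Theorem 2 restated.** For every wiring and $N\ge Cn^2$, two opposed models agree for $n$ steps.

*Proof.* Let every mechanism output a fixed non-alarm value with the same probability $x$, and the alarm otherwise. The probability of each $n$-step history is then a polynomial in $x$ of degree at most $n$. Apply Lemma 3 with $\mathcal A=\{0,\dots,n\}$ and $M=N\ge C_0n^2$. The two priors agree for $n$ steps and are opposed.

Opposed models force the width to be at least $2/5$, which gives the upper bound on $N_w(n)$. The lower bound is Theorem 1 with $a=4$. $\square$

**Theorem 3 restated.** For one two-counter wiring and every $N\ge Cn$, two opposed models agree for $n$ steps.

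*Proof.* Up to and including the first alarm, step $t$ uses label $1$ if $\lfloor\log_2t\rfloor$ is even and label $2$ if it is odd. All later steps use label $3$. Two counters suffice: one counts down the current phase, the other gains two per step, and they exchange roles when the first reaches zero.

Let mechanism $3$ always output $0$, and let mechanism $i\in\{1,2\}$ output $0$ with probability $x_i$. Let $a_i(t)$ be the number of uses of label $i$ in an alarm-free history of length $t$. The $n$-step law is determined by the survival probabilities
$$\mathbb E\big[x_1^{a_1(t)}x_2^{a_2(t)}\big],\qquad1\le t\le n.$$

Put $\mathcal A_i=\{a_i(2^m-1):m\in\mathbb N,\ 2^m\le n\}$. This set contains $0$, and its elements sum to at most $2n$. At each time $t\le n$, the label $i$ that is not in use has not been used since the current phase began. So $a_i(t)\in\mathcal A_i$ for that label.

Let $N\ge16C_0n$. The two phases preceding the one that contains $N$ are complete and have length at least $N/8$. Hence $a_i(N)\ge2C_0n$ for both $i$. Take $Q_i,Q_i'$ from Lemma 3 with $\mathcal A=\mathcal A_i$ and $M=a_i(N)$, and define
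$$Q=\tfrac12(Q_1\otimes Q_2+Q_1'\otimes Q_2'),\qquad Q'=\tfrac12(Q_1\otimes Q_2'+Q_1'\otimes Q_2).$$
Then $Q-Q'=\frac12(Q_1-Q_1')\otimes(Q_2-Q_2')$. For $t\le n$, the difference of survival probabilities is therefore a product with a zero factor. So the models agree for $n$ steps.

At time $N$, survival has probability at least $(1-10^{-4})^2/2>0.49$ under $Q$, and at most $10^{-4}$ under $Q'$. The models are opposed. $\square$

### C.4 Interventions

**Theorem 4 restated.** For valid models, $\mathbb E^0_\rho[\widetilde Y]-\varepsilon\le\widehat{\mathbb E}_{\sigma,\pi}[Y]\le\mathbb E^0_\rho[\widetilde Y]+1-P^0_\rho(E)+\varepsilon$.

*Proof.* Draw $\theta$ from the agent's prior. Given $\theta$, draw for each old label $j$ an independent infinite i.i.d. list with law $\theta_j$. Under any wiring and policy, reading successive entries of these lists generates the law (1).

Run the unshifted episode and the shifted deployment on the same lists, each starting from the first entries. Use independent randomness for the policies and the new mechanisms. On $E$, the replay coincides with the shifted deployment. Thus $\widetilde Y\le Y\le\widetilde Y+\mathbf 1_{E^c}$.

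Both outer quantities lie in $[0,1]$. They depend only on the unshifted $N$-step history and on independent randomness with a known law. Their expectations under $\widehat{\mathcal M}$ and $\mathcal M^0$ therefore differ by at most $\varepsilon$. $\square$

### C.5 Relaxations

**Theorem 5 restated.** For finite-state wirings, $\delta$-grounding gives error at most $C(N+1)^K\exp(-cn\ell/N)$, and it permits opposed models when $N\ge C'n\ell$.

*Proof of (a).* We may take the labels to be the pairs $(s,d)$, since this only enlarges the class of models. Let $\mu$ be half the difference of the two priors. We first show that
$$\Lambda(T)\le(n+1)^{2K}\delta\qquad\text{for }T\in\mathcal T,\ |T|\le n. \tag{9}$$

Choose a history with count vector $T$. For each state $s$, list its successive exits $(d,v)$, and let $T_s$ be the length of this list. Reorder the lists in any way that keeps each last entry fixed. Following the new lists from the initial state exhausts all of them, by the argument of van Aardenne-Ehrenfest and de Bruijn (1951). Indeed, the balance of entries and exits forces the walk to stop at the original final state, and the unused transitions are then balanced at every state. If any remained, following unused last exits would lead to the final state and give it an unused exit, a contradiction.

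Distinct reorderings give distinct histories. Fixing the last entry of a list divides its number of orderings by at most $n$. By the standard bound on type classes (Cover and Thomas, 2006, Theorem 11.1.3), the number of histories with count vector $T$ is therefore at least
$$(n+1)^{-2K}\prod_{s,d,v}(T_s/T_{s,d,v})^{T_{s,d,v}}.$$

Use the policy $\pi(d\mid s)=\sum_vT_{s,d,v}/T_s$, defined arbitrarily where $T_s=0$. Given $\theta$, the first $|T|$ steps have count vector $T$ with probability $W\theta^T$. Here $W$ does not depend on $\theta$, and the count above gives $W\ge(n+1)^{-2K}e^{H(T)}$. The two models assign this event probabilities within $2\delta$ of each other. This proves (9).

If $\delta\le(n+1)^{-4K}$, then (9) gives $\Lambda(T)\le\sqrt\delta\le e^{-\ell/2}$. Apply Proposition 1 with $\ell/2$ in place of $\ell$, and then (8). If $\delta>(n+1)^{-4K}$, the asserted bound is at least $1$, provided we choose $c\le1/4$ and $C\ge1$. $\square$

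*Proof of (b).* If $\ell=n$, use Theorem 2. Otherwise let $m=\lceil\ell\rceil\le\min\{n,2\ell\}$ and $p=m/(8n)$. Let $N\ge16C_0n\ell$, so that $M:=pN\ge C_0m^2$. Take $Q,Q'$ from Lemma 3 with $\mathcal A=\{0,\dots,m\}$.

Let every mechanism behave as follows. A step is *live* with probability $p$, independently of everything else. A live step raises the alarm with probability $1-x$. In all other cases the output is a fixed non-alarm value.

Conditional on any set of at most $m$ live steps, the two $n$-step laws coincide. More than $m$ of the $n$ steps are live with probability at most
$$\binom nmp^m\le(e/8)^m\le e^{-m}\le\delta.$$
So both models are $\delta$-grounded in the environment given by $Q$.

Given $x$, the probability of no alarm in $N$ steps is $\mathbb E[x^B]$, where $B\sim\mathrm{Bin}(N,p)$. By Jensen's and Chebyshev's inequalities,
$$x^M\le\mathbb E[x^B]\le x^{M/2}+4/M.$$
The average of this probability is at least $1-10^{-4}$ under $Q$. By Cauchy–Schwarz, it is at most $10^{-2}+4/M<0.02$ under $Q'$. The models are opposed. $\square$

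*Proof of Corollary 2.* Up to renaming states, there are finitely many deterministic automata with at most $h$ states over the alphabet $\mathcal D\times\mathcal V$. Let $w^*$ run all of them in parallel, and let its label be the joint state together with the current decision.

Given $U$, the output distribution of any model in the class is a function of this label. So every such model is persistent with the single finite-state wiring $w^*$. Apply Theorems 1 and 5(a) to $w^*$. $\square$
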